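# The Critical Regularization Level for Adversarial Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is intractable because of its inner maximization, and entropic regularization of the adversary has been proposed as a remedy. We determine exactly how much regularization this takes. Consider losses with $L$-Lipschitz input gradient and $\ell_p$ attacks of radius $\rho$ in dimension $d$, where $2\le p\le\infty$. There is a critical level $\eta_c=L\rho^2/(\beta_p d^{2/p})$, where $\beta_p$ is defined by a one-dimensional eigenvalue problem. It equals $2L\rho^2/d$ for $\ell_2$ attacks and $0.5854\ldots L\rho^2$ for $\ell_\infty$ attacks. At and above $\eta_c$, we sample the worst-case distribution and train in polynomial time, although that distribution need not be log-concave. At any fixed fraction of $\eta_c$ less than one, training needs $e^{\Omega(d)}$ queries and is NP-hard, even with one data point and one parameter. The reason is that a smooth loss can then cancel the regularizer, so that the regularized problem contains the unregularized one in dimension $\Omega(d)$.

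## 1. Introduction

A small, deliberately chosen change to an input can make an accurate model fail [11]. Adversarial training [21] responds by charging each data point its worst nearby loss:

$$\min_{\theta\in\Theta}\ \mathbb E_{z\sim\widehat{\mathbb P}}\Big[\max_{z'\in\mathbb B_\rho(z)}f_\theta(z')\Big],\qquad \mathbb B_\rho(z)=\{z'\in\mathbb R^d:\|z'-z\|_p\le\rho\}.\tag{1}$$

The inner problem is NP-hard in general [24]. Wang, Gao and Xie [30] view (1) as an $\infty$-Wasserstein distributionally robust optimization (DRO) problem. They penalize the adversary by $\eta$ times a divergence from the uniform distribution $\nu_z$ on $\mathbb B_\rho(z)$. For relative entropy, the divergence used in their training experiments, the resulting problem is

$$\min_{\theta\in\Theta}\ \Big\{F(\theta)=\mathbb E_{z\sim\widehat{\mathbb P}}\Big[\eta\log\mathbb E_{z'\sim\nu_z}e^{f_\theta(z')/\eta}\Big]\Big\}.\tag{Reg}$$

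The worst-case distribution $\pi_{\theta,z}$ around $z$ has density proportional to $e^{f_\theta/\eta}$ on $\mathbb B_\rho(z)$.

The purpose of (Reg) is tractability, and the rates in [30] are near-optimal in the target accuracy. Their constants, however, involve either $e^{4B/\eta}$, where $B$ bounds the loss, or a $\chi^2$-divergence of the worst-case weights from uniform. Both can be exponential in $d$. Moreover, (Reg) returns to (1) as $\eta\to0$, so hardness must reappear somewhere. This leaves the basic question open: *for which $\eta$ is regularized adversarial training tractable?*

We answer it for smooth losses. The main results are as follows.

**Sharp Threshold.** For every $p\in[2,\infty]$ we identify a level $\eta_c$, including its leading constant, at which the complexity of (Reg) changes from polynomial to exponential (Theorem 1).

**Efficient Algorithm down to the Threshold.** For $\eta>\eta_c$ we prove dimension-free variance inequalities with explicit constants (Theorem 2). They lead to a polynomial-time sampler for $\pi_{\theta,z}$ that also works at $\eta=\eta_c$. Training then takes $O(\epsilon^{-2})$ stochastic gradient steps for losses convex in $\theta$, and $O(\epsilon^{-4})$ steps to reach stationarity otherwise. No exponential constant appears (Theorem 3).

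**Cancellation below the Threshold.** For $\eta<\eta_c$ we construct a smooth loss that refunds the adversary's entropy cost in $\Omega(d)$ directions. This embeds (1) into (Reg) (Theorem 4), and gives both the query lower bound and NP-hardness.

**Separation from Monte-Carlo Estimators.** For $\ell_\infty$ attacks, any method that evaluates the loss only at draws from $\nu_z$ needs $e^{\Omega(d)}$ draws, even where our algorithm is polynomial (Proposition 2). This includes the estimators of [30].

### Related Work

**Adversarial Learning and DRO.** Sinha, Namkoong and Duchi [24] obtain tractability for smooth losses by replacing the ball with a quadratic penalty strong enough to make the inner problem concave. Other relaxations of (1) include probabilistic robustness [23, 32] and Sinkhorn DRO [29]. Xu and Zhu [31] and Wang [28] solve Sinkhorn DRO by sampling its worst-case distribution, and our outer loop is the same as theirs. Their guarantees assume a log-Sobolev inequality. The sufficient conditions in [28] require log-concavity or give constants exponential in the range or gradient of the loss.

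**Computational Thresholds in Sampling.** Lower bounds for non-log-concave sampling appear in [14, 17, 27], without a sharp threshold in the smoothness. The closest analogue of our result concerns Ising models. These mix rapidly when the spectrum of the interaction matrix has width less than one [6, 8], and are hard beyond that width [9, 19]. Our use of mean-field blocks is inspired by the Curie–Weiss gadgets of Galanis, Kalavasis and Kandiros [9]. Such gadgets do not reach our threshold for the cube (Remark 3). For non-quadratic Hamiltonians on $\{\pm1\}^d$, Anari et al. [2] prove rapid mixing when the Hessian is below a small constant.

**Functional Inequalities.** Applying the Bochner identity one coordinate at a time is due to Helffer [15] and Ledoux [20]; see also [5]. On the cube, their method already gives a dimension-free Poincaré inequality when $\eta$ is a large enough multiple of $L\rho^2$. What is new here is the exact constant, the treatment of non-product balls, and the converse for all algorithms. Our one-dimensional comparison uses Talenti's symmetrization [26], and for $p=\infty$ it is a dual form of the comparisons in [3, 4]. Kook and Vempala [18] use a related duality to bound the spectral gap of coordinate samplers. Passing between $\ell_p$ balls and product measures is classical in the log-concave case; see [25].

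**Notations.** We write $|\cdot|$ for the Euclidean norm. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz in this norm. A random $\theta$ is *$\epsilon$-optimal* if $\mathbb EF(\theta)-\min F\le\epsilon$, and *$\epsilon$-stationary* if $\mathbb E|\nabla F(\theta)|^2\le\epsilon^2$. The exponent $p$ is fixed, and $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on it. Upper bounds count expected loss evaluations and real-arithmetic operations. In lower bounds, a query at $(\theta,z)$ returns the value and all existing derivatives of the loss there.

## 2. The Critical Regularization Level

We consider the following conditions on the loss.

**Assumption 1 (Loss Assumptions).**

(I) (Smoothness in the data) Each $f_\theta$ is $L$-smooth on $\mathbb R^d$. If $p<\infty$, then also $|\nabla_zf_\theta(z)|\le G$ for $z\in\operatorname{supp}\widehat{\mathbb P}$.

(II) (Lipschitz continuity) The (sub)gradients satisfy $|\nabla_\theta f_\theta(z')|\le L_f$ for $z'\in\mathbb B_\rho(z)$ and $z\in\operatorname{supp}\widehat{\mathbb P}$.

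(III) (Convexity) The loss is convex in $\theta$, and $\Theta$ is closed and convex with diameter $D$.

(IV) (Smoothness in the parameter) The loss is $S_f$-smooth in $\theta$, and $\Theta$ is a Euclidean space.

We first normalize the problem. Let

$$r=\rho\, d^{-1/p},\qquad \beta=\frac{Lr^2}{\eta},\qquad g(x)=\frac{f_\theta(z+rx)}{\eta}.$$

Then $g$ is $\beta$-smooth. The ball becomes $K=\{x:S(x)\le d\}$ with $S(x)=\sum_i|x_i|^p$, or $K=[-1,1]^d$ if $p=\infty$. The inner value in (Reg) is $\eta\Psi(g)$, and the worst-case distribution becomes $\pi_g$, where

$$\Psi(g)=\log\mathbb E_{x\sim\mathrm{Unif}(K)}e^{g(x)},\qquad \pi_g(\mathrm dx)\propto e^{g(x)}\mathbf 1_K(x)\,\mathrm dx.$$

The threshold is defined through a family of distributions $\mu_b$ on the line.

- For $p=\infty$ and $b\ge0$, let $\mu_b\propto e^{-bt^2/2}$ on $[-1,1]$. Put $\bar b=\infty$.
- For $p<\infty$, put $\bar b=(\mathbb E|\xi|^p)^{2/p}\ge1$, where $\xi$ is standard normal. For $0\le b\le\bar b$, let $\mu_b\propto e^{-bt^2/2-\lambda(b)|t|^p}$ on $\mathbb R$. Here $\lambda(b)\ge0$ is chosen so that $\mathbb E_{\mu_b}|t|^p=1$. This moment is strictly decreasing in $\lambda$, so $\lambda(b)$ is unique and continuous in $b$, and $\lambda(\bar b)=0$.

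**Definition 1 (Critical Level).** Let

$$\Gamma(b)=\inf_a\frac{\mathbb E_{\mu_b}[a'^2]}{\mathbb E_{\mu_b}[a^2]},\qquad \beta_p=\max\{b:\Gamma(b)\ge2b\},\qquad \eta_c=\frac{L\rho^2}{\beta_p\,d^{2/p}},$$

where $a$ ranges over odd bounded Lipschitz functions with $\mathbb E_{\mu_b}[a^2]>0$.

Thus $\eta\ge\eta_c$ means $\beta\le\beta_p$. The maximum exists and satisfies $0<\beta_p<\bar b$. For $p=\infty$ this follows from Example 2 below. For $p<\infty$, the function $\Gamma$ is upper semicontinuous, being an infimum of continuous functions. It satisfies $\Gamma(\bar b)=\bar b$ because $\mu_{\bar b}$ is Gaussian. Finally, $\Gamma\ge1/12$, because $\mu_b$ has variance at most one and a log-concave law on the line has spectral gap at least $1/(12\operatorname{Var})$ [7].

The following is our main result. Part (I) follows from Section 3, and parts (II) and (III) from Section 4.

**Theorem 1 (Sharp Threshold).** *Fix $p\in[2,\infty]$, and consider (Reg) under Assumption 1(I)–(III). There is an absolute constant $\epsilon_0>0$ such that the following hold.*

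*(I) If $\eta\ge\eta_c$ and $\epsilon\in(0,1)$, an $\epsilon L_fD$-optimal solution can be found with $\lceil4/\epsilon^2\rceil$ projected stochastic gradient steps. Each step uses one data point and one perturbation, and the perturbation costs $\mathrm{poly}(d,\,rG/\eta,\,\log(1/\epsilon))$ to generate. For $p=\infty$, it takes one input gradient and*

$$O\Big(\min\Big\{\frac{\eta}{\eta-\eta_c},\,d\Big\}\cdot d\,\big(d+\log(1/\epsilon)\big)\Big)$$

*loss evaluations.*

*(II) For every $\alpha\in(0,1)$ there is $c=c(p,\alpha)>0$ with the following property. If $\eta\le\alpha\eta_c$ and $d\ge1/c$, then every randomized algorithm that finds $\epsilon_0L_fD$-optimal solutions makes at least $e^{cd}$ queries in expectation on some instance.*

*(III) Fix $\beta>\beta_p$ and normalize $r=\eta=1$, $L=\beta$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds $\epsilon_0L_fD$-optimal solutions when the loss is given explicitly as a constant-depth network of size $O(d)$.*

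*In (II) and (III) one may take $\widehat{\mathbb P}=\delta_0$, $\Theta=[0,1]$, $G=0$, and $f_\theta$ affine in $\theta$.*

The networks in (III) have rational weights. Their gates are affine maps, products, the sine, and two fixed piecewise polynomials.

### 2.1. Discussions

The condition $\Gamma(b)\ge2b$ has a simple interpretation. A $b$-smooth loss can spend curvature $-b$ to turn the uniform distribution on $K$ into roughly $\mu_b^{\otimes d}$. It then has curvature $2b$ left to couple the coordinates. The entropy resists a collective displacement of the coordinates with stiffness $\Gamma(b)$.

**Example 1 ($\ell_2$ Attacks).** Here $\mu_b$ is standard normal for every $b\in[0,1]$, so $\Gamma\equiv1$. Hence $\beta_2=1/2$ and

$$\eta_c=2L\rho^2/d.$$

**Example 2 ($\ell_\infty$ Attacks).** The function $W(s)=e^{s^2/2}-s\int_0^se^{t^2/2}\mathrm dt$ is even and strictly concave, and it solves $W''-sW'+W=0$. Let $\gamma=1.3069\ldots$ be its positive zero. The same constant arises in an unrelated regret problem [13].

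For $b\ge\gamma^2$, put $a(t)=\int_0^tW(\sqrt b\,s)_+\mathrm ds$. This function solves $a''-bta'=-2ba$ on $|t|<\gamma/\sqrt b$, and $a'=0$ elsewhere. Integration by parts gives

$$\mathbb E_{\mu_b}[a'^2]=2b\,\mathbb E_{\mu_b}\big[a^2\,\mathbf 1\{|t|\le\gamma/\sqrt b\}\big].$$

So $\Gamma(b)<2b$ when $b>\gamma^2$. When $b=\gamma^2$, the function $a$ is a Neumann eigenfunction on $[-1,1]$ with exactly one zero. By Sturm's oscillation theorem it is the first nonconstant eigenfunction, so $\Gamma(b)=2b$. Therefore

$$\beta_\infty=\gamma^2=1.7080\ldots,\qquad \eta_c=0.5854\ldots\,L\rho^2.$$

**Remark 1 (Tractability without Concavity).** Let $p=\infty$. For $g(x)=\beta|x|^2/2$, the worst-case density has $2^d$ local maxima. Also, maximizing a $\beta$-smooth quadratic over $K$ is NP-hard for every $\beta>0$, since it encodes Max-Cut. Theorem 1(I) thus confirms the premise of [30]: regularization makes a hard class of problems tractable.

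**Remark 2 (Scaling Regimes).** For fixed $L$ and $d$, the level $\eta_c$ is proportional to $\rho^2$. Two of the small-radius regimes in [30], namely $\rho/\eta\to0$ and $\rho/\eta\to C$, therefore lie eventually on the tractable side. The threshold falls inside the third regime, $\rho/\eta\to\infty$.

## 3. Optimization Algorithm

We solve (Reg) by projected stochastic gradient descent (SGD), with perturbations drawn from the worst-case distribution.

> **Algorithm 1: Projected SGD for (Reg)**
>
> **Require:** iterations $T$, step size $\tau$, sampling accuracy $\delta$, initial point $\theta_1$.
>
> For $t=1,\dots,T$:
> 1. Draw $z\sim\widehat{\mathbb P}$.
> 2. Use Algorithm 2 to draw $z'$ with law within total variation $\delta$ of $\pi_{\theta_t,z}$.
> 3. Set $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\tau\nabla_\theta f_{\theta_t}(z'))$.

The difficulty lies in Step 2. Proofs for this section are in Appendix EC.2.

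### 3.1. Variance Inequalities

We work on a box $\Omega=[-M,M]^d$ with the distribution

$$\pi(\mathrm dx)\propto\exp\Big(g(x)-\sum_iV(x_i)\Big)\mathbf 1_\Omega(x)\,\mathrm dx.\tag{2}$$

For $p=\infty$, take $M=1$ and $V=0$, so that $\pi=\pi_g$. For $p<\infty$, take $M=2d^{1/p}$ and $V(t)=\lambda|t|^p$ with any $\lambda\ge\underline\lambda:=\lambda(\beta_p)$. In that case we write $\pi=\pi^\lambda$.

**Theorem 2 (Dimension-Free Variance Inequalities).** *Let $g$ be $\beta$-smooth with $\beta<\beta_p$. Then, for $u\in H^1(\Omega)$ and $u\in L^2(\Omega)$ respectively,*

$$\operatorname{Var}_\pi(u)\le\frac{1}{\beta_p-\beta}\,\mathbb E_\pi|\nabla u|^2,\qquad \operatorname{Var}_\pi(u)\le\frac{\beta_p+\beta}{\beta_p-\beta}\sum_{i=1}^d\mathbb E_\pi\operatorname{Var}_\pi(u\mid x_{-i}).\tag{3}$$

*For every $\beta\le\beta_p$, both inequalities also hold with constant $O(M^2d)$.*

The proof reduces (3) to an eigenvalue bound on each line parallel to a coordinate axis. A symmetrization argument shows that the worst restriction of $g$ to such a line is $-\beta_pt^2/2$. This is where $\mu_{\beta_p}$ enters.

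### 3.2. Sampling the Worst-case Distribution

Let $\mathsf C$ be the smaller of the available constants for the second inequality in (3), and let $\ell(x)=g(0)+\nabla g(0)^{\mathrm T}x$. For $p<\infty$, set

$$B_0=M\sqrt d\,|\nabla g(0)|+\tfrac12\beta_pM^2d,\qquad \bar\lambda=\underline\lambda+4B_0/d+2\log(4M),$$

and let $J=\lceil C_pM^2d^4\bar\lambda^3\log(2/\delta)\rceil$, where $C_p$ is a sufficiently large constant.

> **Algorithm 2: Sampling from $\pi_g$ to accuracy $\delta$**
>
> *Subroutine* $\mathrm{Gibbs}(\pi,\delta')$. Draw $x$ from the product distribution obtained by replacing $g$ with $\ell$ in (2). Then repeat $\lceil\mathsf Cd(\beta_pM^2d+\log(1/\delta'))\rceil$ times: choose $i$ uniformly and redraw $x_i$ from $\pi(\cdot\mid x_{-i})$.
>
> If $p=\infty$, return $\mathrm{Gibbs}(\pi_g,\delta)$.
>
> If $p<\infty$, run up to $J$ trials of the following form, and return $0$ if all fail.
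> 1. Draw $\lambda$ uniformly from $[\underline\lambda,\bar\lambda+1]$.
> 2. Set $x=\mathrm{Gibbs}(\pi^\lambda,\delta/(2J))$.
> 3. Return $x$ with probability $e^{-\lambda(d-S(x))}\mathbf 1_K(x)$.

For $p<\infty$, Theorem 2 covers only multipliers $\lambda\ge\underline\lambda$. The key point is that no $\beta_p$-smooth loss requires a smaller one, which we prove with a correlation inequality.

**Proposition 1 (Performance Guarantees of Algorithm 2).** *Let $g$ be $\beta$-smooth with $\beta\le\beta_p$. The output of Algorithm 2 has law within total variation $\delta$ of $\pi_g$, and its cost is $\mathrm{poly}(d,|\nabla g(0)|,\log(1/\delta))$. For $p=\infty$, it uses one gradient and $O(\mathsf Cd(d+\log(1/\delta)))$ evaluations of $g$.*

### 3.3. Complexity Analysis

**Theorem 3 (Complexity of Training).** *Suppose that $\eta\ge\eta_c$ and that Assumption 1(I)–(II) holds.*

*(I) (Convex loss) Under Assumption 1(III), take $T=\lceil4L_f^2D^2/\epsilon^2\rceil$, $\tau=D/(L_f\sqrt T)$ and $\delta=\epsilon/(4L_fD)$. The average of $\theta_1,\dots,\theta_T$ is $\epsilon$-optimal.*

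*(II) (Nonconvex loss) Under Assumption 1(IV), let $\bar S=S_f+L_f^2/\eta$ and $\Delta\ge F(\theta_1)-\inf F$. Take $T=\lceil18\Delta\bar SL_f^2/\epsilon^4\rceil$, $\tau=\epsilon^2/(3\bar SL_f^2)$ and $\delta=\epsilon/(4L_f)$. A uniformly chosen point among $\theta_1,\dots,\theta_T$ is $\epsilon$-stationary.*

Theorem 1(I) follows, because $|\nabla g(0)|\le rG/\eta$ and $(\beta_p+\beta)/(\beta_p-\beta)=(\eta+\eta_c)/(\eta-\eta_c)$.

## 4. Hardness below the Critical Level

We now show that, below $\eta_c$, the regularized inner problem can simulate the unregularized one. Call $h:\mathbb R^n\to\mathbb R$ *admissible* if it is $1$-smooth and $\|\nabla h\|_\infty\le1$ on $[-1,1]^n$. Write $\max h$ for its maximum over $[-1,1]^n$. Proofs for this section are in Appendix EC.3.

**Theorem 4 (Cancellation of the Regularizer).** *Fix $\beta>\beta_p$ and $\epsilon>0$. There are an integer $m$ and a number $\kappa>0$ with the following property. For every $d\ge m$ and $n=\lfloor d/m\rfloor$, there are explicit maps $g_0:\mathbb R^d\to\mathbb R$ and $\mathcal T:\mathbb R^d\to[-1,1]^n$ such that, for every admissible $h$,*

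*(I) the function $g_0+\kappa\,h\circ\mathcal T$ is $\beta$-smooth;*

*(II) $\big|\Psi(g_0+\kappa\,h\circ\mathcal T)-\Psi(g_0)-\kappa\max h\big|\le\epsilon\kappa n$.*

The construction is as follows. Choose a rational $b$ with $\beta_p<b<\min\{\beta,\bar b\}$, and put $\mu=\mu_b$. Since $\Gamma(b)<2b$, there is an odd function $a$ with

$$\mathbb E_\mu[a'^2]<2bv,\qquad v:=\mathbb E_\mu[a^2].\tag{4}$$

We may take $a$ to be a finite sine sum with rational coefficients and frequencies. To see this, cut off and mollify $a$, periodize it with a long period, truncate its Fourier series, and round. Each step changes both sides of (4) arbitrarily little.

Choose rationals $\underline q,\bar q$ with $\mathbb E_\mu[a'^2]<\underline q<\bar q<2bv$. Let $\chi:\mathbb R\to[0,1]$ be a $C^2$ piecewise polynomial that equals $1$ below $\underline q$ and $0$ above $\bar q$. Let $\mathsf H(u)=\max_{|t|\le2}(tu-t^2/2)$ be the Huber function.

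Let $\sigma$ be the reciprocal of a large integer, and put $m=\sigma^{-6}$. Choose disjoint blocks $I_1,\dots,I_n$ of $m$ coordinates each, and define

$$u_j(x)=\frac1{\sigma m}\sum_{i\in I_j}a(x_i),\qquad q_j(x)=\frac1m\sum_{i\in I_j}a'(x_i)^2.$$

With a small rational $\kappa_0\in(0,1]$, set

$$g_0(x)=-\frac b2|x|^2+\frac{m\sigma^2}{v}\sum_{j=1}^n\mathsf H(u_j)\chi(q_j),\qquad \mathcal T_j=\sin u_j,\qquad \kappa=\kappa_0m\sigma^2.\tag{5}$$

The idea is that moving $u_j$ to a value $t\in[-2,2]$ costs the adversary about $m\sigma^2t^2/(2v)$ in entropy. The second term of $g_0$ refunds this amount. The refund has curvature about $q_j/v$, and the cutoff $\chi$ turns it off before this reaches $2b$.

**Remark 3 (Comparison with Curie–Weiss Gadgets).** A Curie–Weiss gadget corresponds to $a(t)=t$. For $p=\infty$, this choice satisfies (4) only for $b$ above approximately $1.96$. Reaching $1.7080\ldots$ requires a nonlinear $a$. It also requires the cutoff, without which the curvature would be governed by $\sup a'^2$ instead of $\mathbb E_\mu[a'^2]$.

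**Remark 4 (Tightness).** For fixed $\beta>\beta_p$, the exponent in Theorem 1(II) has the right order. The function $\tilde g=\ell+(\beta_p/\beta)(g-\ell)$ is $\beta_p$-smooth. Since $|x|^2\le d$ on $K$, we have $|g-\tilde g|\le(\beta-\beta_p)d/2$ there. Rejection sampling from $\pi_{\tilde g}$ therefore costs $e^{(\beta-\beta_p)d}$ times a polynomial.

Finally, the stochastic gradient and multilevel Monte-Carlo estimators of [30] see the loss only at independent draws from $\nu_z$. No method of this kind attains Theorem 1(I) for $\ell_\infty$ attacks.

**Proposition 2 (Limits of Uniform Sampling).** *Let $p=\infty$, and let $L,\rho,\eta>0$ be arbitrary. Suppose an algorithm queries the loss only at independent draws from $\nu_z$, and finds $(L_fD/360)$-optimal solutions under Assumption 1(I)–(III). Then it uses at least $e^{d/8}/3$ draws in expectation on some instance.*

## 5. Conclusion

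For smooth losses and $\ell_p$ attacks with $p\ge2$, entropic regularization makes adversarial training polynomial at and above $\eta_c=L\rho^2/(\beta_pd^{2/p})$. At any smaller fixed fraction of this level, the problem is exponentially hard. The same one-dimensional eigenvalue problem governs the algorithm and the hard instances.

These are worst-case statements over losses that are smooth in the Euclidean norm, and we have not optimized the polynomial for $p<\infty$. The case $p<2$, other divergences, and the width of the critical window remain open.

---

# Supplementary Material

## EC.1. Preliminaries

We use four known facts.

**(P1) Harris's inequality [12].** Under a product measure on $\mathbb R^d$, two bounded coordinatewise nondecreasing functions have nonnegative covariance.

**(P2) Bounded perturbations [16].** If $g$ changes by at most $c$ in supremum norm on $\Omega$, the best constants in (3) change by a factor of at most $e^{2c}$. This holds because each side of (3) is an integral of a nonnegative function, or an infimum of such integrals over a class that does not depend on $g$.

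**(P3) Hardy–Littlewood inequality.** Let $\varphi\ge0$ on $[-M,M]$ have symmetric decreasing rearrangement $\varphi^*$. If $A$ is even, continuous, and nondecreasing on $[0,M]$, then $\int A\varphi\ge\int A\varphi^*$.

**(P4) Max-Cut [1].** There is an absolute constant $c_1>0$ such that estimating the maximum cut of a 3-regular graph to relative error $c_1$ is NP-hard.

## EC.2. Proofs of Technical Results in Section 3

For $V,\psi\in C^2[-M,M]$, define

$$\Lambda(V,\psi)=\min_{0\ne w\in H_0^1(-M,M)}\frac{\int(w'^2+V''w^2)\,e^{\psi-V}}{\int w^2\,e^{\psi-V}}.$$

This is a regular Sturm–Liouville problem. Its minimizer is unique up to scaling and can be taken positive on $(-M,M)$.

**Lemma EC.1 (One-Dimensional Comparison).** *Let $M$ and $V$ be as in (2). If $\psi''\ge-\beta_p$, then $\Lambda(V,\psi)\ge\beta_p$.*

*Proof.* Put $b=\beta_p$. Let $V_0(t)=\underline\lambda|t|^p$ if $p<\infty$, and $V_0=0$ otherwise. Then $V''\ge V_0''$, and $V_0''$ is even and nondecreasing on $[0,M]$. Put $U=V_0+bt^2/2$, so that $\mu_b\propto e^{-U}$.

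*Step 1: the model problem.* Let $\Lambda_0=\Lambda(V_0,-bt^2/2)$, with positive minimizer $w_0$. By uniqueness, $w_0$ is even. It satisfies

$$(e^{-U}w_0')'=(V_0''-\Lambda_0)\,w_0e^{-U}.\tag{EC.1}$$

On $[0,M]$, the right side changes sign at most once, and only from negative to positive. Since $w_0'(0)=0$ and $w_0'(M)\le0$, it follows that $w_0'\le0$ on $[0,M]$.

Let $a(t)=\int_0^tw_0$, extended by constants outside $[-M,M]$. By (EC.1), the function $a''-U'a'+(\Lambda_0+b)a$ has zero derivative on $(-M,M)$. It is odd, so it vanishes there. As $a'(\pm M)=0$, integration by parts gives

$$\mathbb E_{\mu_b}[a'^2]=(\Lambda_0+b)\,\mathbb E_{\mu_b}\big[a^2\mathbf 1_{[-M,M]}\big]\le(\Lambda_0+b)\,\mathbb E_{\mu_b}[a^2].$$

Hence $\Lambda_0\ge\Gamma(b)-b\ge b$.

*Step 2: symmetrization.* It remains to show that $\Lambda:=\Lambda(V,\psi)\ge\Lambda_0$. We use only $V''\ge V_0''$ and $\psi''\ge-b$. Since $\Lambda$ is continuous under $C^2$ convergence, we may approximate $V''$ and $\psi''$ from above and assume that $V$ and $\psi$ are polynomials.

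Let $w$ be the positive minimizer, and put $\varphi=we^{\psi-V}$. Then $\varphi$ is analytic on $[-M,M]$, is positive inside, and vanishes at $\pm M$. In particular, it has finitely many critical points. The Euler–Lagrange equation reads

$$\big(\varphi'-(\psi'-V')\varphi\big)'=(V''-\Lambda)\varphi.$$

Let $s\in(0,\max\varphi)$ be a regular value. Integrating over the components of $\{\varphi>s\}$ gives

$$\Lambda\int_{\{\varphi>s\}}\varphi=\sum_{\varphi(y)=s}|\varphi'(y)|+s\int_{\{\varphi>s\}}\psi''+\int V''(\varphi-s)_+.\tag{EC.2}$$

Let $k=\varphi^*$. This function is Lipschitz and strictly decreasing on $[0,M]$, with $k(M)=0$. For all but finitely many $t\in(0,M)$, the value $s=k(t)$ is regular, and

$$|\{\varphi>s\}|=2t,\qquad \sum_{\varphi(y)=s}\frac1{|\varphi'(y)|}=\frac2{|k'(t)|}.$$

The sum has at least two terms, so Cauchy–Schwarz gives $\sum_{\varphi(y)=s}|\varphi'(y)|\ge2|k'(t)|$. The second term on the right of (EC.2) is at least $-2btk(t)$. By (P3), the third is at least $2\int_0^tV_0''\,(k-k(t))$. Dividing by two, we obtain

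$$\int_0^t(\Lambda-V_0'')\,k\ \ge\ -k'(t)-U'(t)k(t)\ =\ -e^{-U(t)}(ke^U)'(t).$$

Multiply by $-w_0'(t)\ge0$ and integrate by parts over $[0,M]$. The boundary terms vanish because $w_0(M)=k(M)=w_0'(0)=0$. Using (EC.1),

$$\int_0^M(\Lambda-V_0'')\,kw_0\ \ge\ \int_0^M(ke^U)'\,e^{-U}w_0'\ =\ \int_0^M(\Lambda_0-V_0'')\,kw_0.$$

Thus $\Lambda\ge\Lambda_0$. $\square$

**Proof of Theorem 2.** By mollification and (P2), we may assume that $g\in C^2$. Put $\Phi=g-\sum_iV(x_i)$. Subscripts denote partial derivatives. Define

$$\mathcal D_i=\partial_i+\Phi_i,\qquad \mathcal L\zeta=\sum_i\mathcal D_i\zeta_i.$$

*Step 1: a Bochner estimate.* Let $\zeta$ be a finite linear combination of the Neumann cosine basis of $\Omega$. On the faces $x_j=\pm M$, we have $\zeta_j=0$, and also $\zeta_{ij}=0$ for $i\ne j$. Two integrations by parts therefore produce no boundary terms:

$$\mathbb E_\pi[\mathcal D_i\zeta_i\cdot\mathcal D_j\zeta_j]=-\mathbb E_\pi[\zeta_i(\mathcal D_j\zeta_{ij}+\Phi_{ij}\zeta_j)]=\mathbb E_\pi[\zeta_{ij}^2-\Phi_{ij}\zeta_i\zeta_j].\tag{EC.3}$$

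Put

$$\mathcal Q=\sum_i\mathbb E_\pi[\zeta_{ii}^2+V''(x_i)\zeta_i^2],\qquad \mathcal I=\mathbb E_\pi|\nabla\zeta|^2.$$

Apply Lemma EC.1 conditionally on $x_{-i}$, with $w=\zeta_i$ and $\psi=g(\cdot,x_{-i})$. This gives $\mathcal Q\ge\beta_p\mathcal I$. Summing (EC.3) over all pairs $(i,j)$, and separately over $i=j$, gives

$$\mathbb E_\pi(\mathcal L\zeta)^2\ge\mathcal Q-\beta\mathcal I,\qquad \sum_i\mathbb E_\pi(\mathcal D_i\zeta_i)^2\le\mathcal Q+\beta\mathcal I.$$

Consequently,

$$\mathcal I\le\frac{\mathbb E_\pi(\mathcal L\zeta)^2}{\beta_p-\beta},\qquad \sum_i\mathbb E_\pi(\mathcal D_i\zeta_i)^2\le\frac{\beta_p+\beta}{\beta_p-\beta}\,\mathbb E_\pi(\mathcal L\zeta)^2.\tag{EC.4}$$

*Step 2: duality.* Let $\mathbb E_\pi u=0$. By the Lax–Milgram theorem, $-\mathcal L\zeta=u$ has a weak Neumann solution $\zeta\in H^1(\Omega)$. It is also a weak Neumann solution of $-\Delta\zeta=u+\nabla\Phi\cdot\nabla\zeta$, whose right side is in $L^2$. Its cosine coefficients therefore satisfy $\sum_k|k|^4|\hat\zeta(k)|^2<\infty$. So the partial sums $\zeta^N$ converge in $H^2$, and $-\mathcal L\zeta^N\to u$ in $L^2$.

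We have $\mathbb E_\pi[\mathcal D_i\zeta^N_i\mid x_{-i}]=0$, and hence

$$\mathbb E_\pi[u\,\mathcal L\zeta^N]=\sum_i\mathbb E_\pi\big[(u-\mathbb E_\pi[u\mid x_{-i}])\,\mathcal D_i\zeta^N_i\big].$$

If $u\in H^1$, this also equals $-\mathbb E_\pi[\nabla u\cdot\nabla\zeta^N]$. Apply Cauchy–Schwarz and (EC.4) to each expression, and let $N\to\infty$. This proves (3).

*Step 3: the critical case.* For $\beta\le\beta_p$, put $s=1/(M^2d)$ and $\tilde g=\ell+(1-s)(g-\ell)$. Then $\tilde g$ is $(1-s)\beta_p$-smooth, and $|g-\tilde g|\le\beta_p/2$ on $\Omega$. Apply (3) to $\tilde g$ and use (P2). $\square$

**Proof of Proposition 1.**

*Step 1: the Gibbs subroutine.* Its transition operator is an average of $d$ orthogonal projections in $L^2(\pi)$, so it is positive semidefinite. By Theorem 2, its spectral gap is at least $1/(\mathsf Cd)$. Since $|g-\ell|\le\beta_pM^2d/2$ on $\Omega$, the initial density relative to $\pi$ is at most $e^{\beta_pM^2d}$. The total variation error after $t$ updates is therefore at most $\exp(\beta_pM^2d-t/(\mathsf Cd))$. For the stated number of updates, this is at most $\delta'$.

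Each one-dimensional log-density is $A$-smooth on $[-M,M]$, with $A=\beta_p+\max V''$. Its piecewise linear interpolant on a grid of mesh at most $A^{-1/2}$ has error at most $1/8$. Rejection sampling from the resulting piecewise exponential density is exact and accepts with probability at least $e^{-1/4}$. One update thus takes $O(1+M\sqrt A)$ evaluations in expectation. This is $O(1)$ when $p=\infty$, which completes that case.

*Step 2: a suitable multiplier exists.* Let $p<\infty$ and $\mu=\mu_{\beta_p}$. The function $\bar g=g+\beta_p|x|^2/2$ is convex, and $\pi^{\underline\lambda}\propto e^{\bar g}\mathbf 1_\Omega\,\mu^{\otimes d}$. Average $e^{\bar g}$ over all sign changes of the coordinates. The average is convex and even in each coordinate, so it is nondecreasing in each $|x_i|$. Applying (P1) to $(|x_i|)_i$ gives

$$\pi^{\underline\lambda}(S>d)\ \ge\ \mu^{\otimes d}(S>d\mid\Omega)\ \ge\ \mu^{\otimes d}(d<S\le2d)\ \ge\ c_0.$$

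Here $c_0\in(0,1/2]$ depends only on $p$. Indeed, the last probability is positive for each $d$, and it tends to $1/2$ because $\mathbb E_\mu|t|^p=1$.

In the other direction, $|g-g(0)|\le B_0$ on $\Omega$, and $S\le d/2$ on $[-1/2,1/2]^d$. Therefore

$$\pi^{\bar\lambda}(S>d)\le(2M)^de^{2B_0-\bar\lambda d/2}\le1/2.$$

By continuity, some $\lambda^*\in[\underline\lambda,\bar\lambda]$ satisfies $c_0\le\pi^{\lambda^*}(S>d)\le1/2$.

*Step 3: the acceptance probability.* Define the shell $\mathcal A=\{d-1/\bar\lambda<S\le d\}$ and the function $u=\min\{1,(1+\bar\lambda(S-d))_+\}$. Almost everywhere, $|\nabla u|\le\bar\lambda pd\,\mathbf 1_{\mathcal A}$. If $\pi^{\lambda^*}(\mathcal A)\le1/4$, then

$$\operatorname{Var}_{\pi^{\lambda^*}}(u)\ge\pi^{\lambda^*}(u=0)\,\pi^{\lambda^*}(u=1)\ge c_0/4.$$

The Poincaré inequality of Theorem 2, with constant $O(M^2d)$, shows that in either case

$$\pi^{\lambda^*}(\mathcal A)\ge\frac{c}{M^2d^3\bar\lambda^2},$$

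where $c>0$ depends only on $p$.

An exact draw from $\pi^\lambda$ is accepted with probability

$$P(\lambda)=e^{-\lambda d}\,\frac{\int_Ke^g}{\int_\Omega e^{g-\lambda S}}.$$

For every $\lambda$, an accepted draw has law exactly $\pi_g$. We have $P(\lambda^*)\ge\pi^{\lambda^*}(\mathcal A)/e$. Also $e^{\lambda d}P(\lambda)$ is increasing, so $P(\lambda)\ge P(\lambda^*)/e$ on $[\lambda^*,\lambda^*+1/d]$. A trial with an exact draw thus succeeds with probability at least $1/(C_pM^2d^4\bar\lambda^3)$.

All $J$ such trials fail with probability at most $\delta/2$. Replacing exact draws by Gibbs outputs adds at most $\delta/2$ in total variation. The quantities $J$, $\mathsf C$, $M$ and $A$ are all polynomially bounded, which proves the cost bound. $\square$

**Proof of Theorem 3.** We follow the standard arguments of [10, 22]. Put $\bar V(\theta)=\mathbb E_z\mathbb E_{\pi_{\theta,z}}[\nabla_\theta f_\theta]$. The stochastic gradient in Algorithm 1 has norm at most $L_f$. Its conditional mean is within $2L_f\delta$ of $\bar V(\theta_t)$. For all $\theta,\theta'$,

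$$F(\theta')-F(\theta)=\mathbb E_z\big[\eta\log\mathbb E_{\pi_{\theta,z}}e^{(f_{\theta'}-f_\theta)/\eta}\big].\tag{EC.5}$$

(I) By (EC.5), Jensen's inequality and convexity of the loss, $F$ is convex and $\bar V(\theta)$ is a subgradient. Let $\theta^*$ be a minimizer. Expanding $|\theta_{t+1}-\theta^*|^2$ and summing over $t$ bounds the expected optimality gap by

$$\frac{D^2}{2\tau T}+\frac{\tau L_f^2}2+2L_fD\delta\le\epsilon.$$

(II) Here $\bar V=\nabla F$. Smoothness in $\theta$ and Hoeffding's lemma, applied to (EC.5), give

$$F(\theta+y)\le F(\theta)+\nabla F(\theta)^{\mathrm T}y+\bar S|y|^2/2.$$

Take $y=\theta_{t+1}-\theta_t$, use $\xi^{\mathrm T}\xi'\ge(|\xi|^2-|\xi-\xi'|^2)/2$, and sum over $t$. This yields

$$\frac1T\sum_t\mathbb E|\nabla F(\theta_t)|^2\le\frac{2\Delta}{\tau T}+4L_f^2\delta^2+\tau\bar SL_f^2\le\epsilon^2.\qquad\square$$

## EC.3. Proofs of Technical Results in Section 4

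**Proof of Theorem 4.** Constants $C,c>0$ may depend on $p,b,a,\chi$, but not on $\sigma,\kappa_0,d$ or $h$. Put $\tilde h(u)=h(\sin u_1,\dots,\sin u_n)$ and $g=g_0+\kappa\tilde h(u)$. The function $\tilde h$ is $2$-smooth, and $\|\nabla\tilde h\|_\infty\le1$.

*Step 1: smoothness.* We compute as if $\mathsf H$ and $h$ were $C^2$; the general case follows by mollification. We have $0\le\mathsf H(u)\le2|u|$, $|\mathsf H'|\le2$ and $0\le\mathsf H''\le1$. Within one block, dropping the index $j$,

$$|u|\le\frac C\sigma,\quad |\nabla u|^2=\frac{q}{\sigma^2m},\quad \|\nabla^2u\|\le\frac C{\sigma m},\quad |\nabla q|\le\frac C{\sqrt m},\quad \|\nabla^2q\|\le\frac Cm.$$

The Hessian of $\mathsf H(u)\chi(q)$ is

$$\mathsf H''\chi\,\nabla u\nabla u^{\mathrm T}+\mathsf H'\chi\,\nabla^2u+\mathsf H'\chi'(\nabla u\nabla q^{\mathrm T}+\nabla q\nabla u^{\mathrm T})+\mathsf H(\chi''\nabla q\nabla q^{\mathrm T}+\chi'\nabla^2q).$$

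Multiply it by $m\sigma^2/v$. The first term is then positive semidefinite, with norm at most $q\chi(q)/v\le\bar q/v<2b$. Each of the other terms has norm at most $C\sigma$. The blocks are disjoint, so after adding $-bI$ we get $\|\nabla^2g_0\|\le b+C\sigma$.

The Jacobian of $x\mapsto(u_j)_j$ has squared operator norm at most $C/(\sigma^2m)$, again because the blocks are disjoint. Hence

$$\|\nabla^2(\kappa\tilde h(u))\|\le\kappa\Big(\frac{C}{\sigma^2m}+\frac C{\sigma m}\Big)\le C\kappa_0.$$

Fix $\kappa_0$ with $C\kappa_0\le(\beta-b)/2$. Then (I) holds for all sufficiently small $\sigma$.

*Step 2: change of measure.* Put $\Xi=g+b|x|^2/2$. Let $R=\lambda(b)(d-S)$ if $p<\infty$, and $R=0$ otherwise. Then $R\ge0$ on $K$, and

$$\Psi(g)=\Psi_0+\log Z,\qquad Z=\mathbb E_{\mu^{\otimes d}}\big[\mathbf 1_Ke^{\Xi-R}\big],$$

where $\Psi_0$ does not depend on $h$. We will show that

$$|\log Z-\kappa\max h|\le Cnm\sigma^3=(C\sigma/\kappa_0)\,\kappa n.\tag{EC.6}$$

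Applying (EC.6) to $h$ and to the zero function proves (II) for small $\sigma$.

*Step 3: upper bound in (EC.6).* Drop the factor $\mathbf 1_Ke^{-R}$ and the cutoff $\chi$. By independence of the blocks,

$$\log Z\le\kappa\max h+n\log\mathbb E\,e^{m\sigma^2\mathsf H(u_1)/v}.$$

The grid $\mathcal G=\sigma\mathbb Z\cap[-2,2]$ contains $\pm2$ and has at most $5/\sigma$ points. It satisfies $\mathsf H(u)\le\max_{t\in\mathcal G}(tu-t^2/2)+\sigma^2$. Under $\mu$, the function $a$ is bounded, with mean zero and variance $v$. So for $|t|\le2$,

$$\log\mathbb E\,e^{m\sigma^2(tu_1-t^2/2)/v}=m\Big(\log\mathbb E_\mu e^{\sigma ta/v}-\frac{\sigma^2t^2}{2v}\Big)\le Cm\sigma^3.$$

Sum over the grid and use $\log(5/\sigma)\le C\sigma^{-3}=Cm\sigma^3$. This gives the upper bound.

*Step 4: lower bound in (EC.6).* Choose $t\in[-2,2]^n$ with $\tilde h(t)=\max h$. Define a product distribution $\mathbb Q$ as follows. For $i\in I_j$, the coordinate $x_i$ has law $(1+\sigma t_ja/v)\,\mu$. Coordinates outside the blocks have law $\mu$. For small $\sigma$, these densities are at least $1/2$.

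Since $a$ is odd, the vector $(|x_i|)_i$ has the same law under $\mathbb Q$ as under $\mu^{\otimes d}$. The same is then true of $S$ and of each $q_j$. By the central limit theorem and Chebyshev's inequality,

$$\mathbb Q(K)\ge c,\qquad \mathbb Q(q_j>\underline q)\le C/m,\qquad \mathbb E_{\mathbb Q}|R|\le C\sqrt d\le Cnm\sigma^3.$$

The last step uses $d\le2nm$ and $\sqrt m=m\sigma^3$.

Under $\mathbb Q$, the variable $u_j$ has mean $t_j$ and variance at most $C/(\sigma^2m)=C\sigma^4$. Since $\mathsf H(t_j)=t_j^2/2$,

$$\mathbb E_{\mathbb Q}\big|\mathsf H(u_j)\chi(q_j)-t_j^2/2\big|\le C\sigma^2,\qquad \mathbb E_{\mathbb Q}|\tilde h(u)-\max h|\le Cn\sigma^2.$$

Block $j$ contributes to $\log(\mathrm d\mathbb Q/\mathrm d\mu^{\otimes d})$ a term with mean $m\sigma^2t_j^2/(2v)+O(m\sigma^3)$. Its standard deviation is at most $C\sigma\sqrt m=Cm\sigma^4$. Put

$$Y=\Xi-R-\log(\mathrm d\mathbb Q/\mathrm d\mu^{\otimes d}).$$

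The terms $m\sigma^2t_j^2/(2v)$ cancel in $Y$, so $\mathbb E_{\mathbb Q}|Y-\kappa\max h|\le Cnm\sigma^3$. Since $Z=\mathbb E_{\mathbb Q}[\mathbf 1_Ke^Y]$, Jensen's inequality gives

$$\log Z\ge\log\mathbb Q(K)+\mathbb E_{\mathbb Q}[Y\mid K]\ge\kappa\max h-Cnm\sigma^3.$$

This proves (EC.6).

Finally, the coefficient $1/v$ in (5) may be replaced by a rational within $\sigma^2$ of it. This changes $g_0$ by at most $Cnm\sigma^3$ and its Hessian by at most $C\sigma^2$. All weights can thus be taken rational and independent of $d$. $\square$

**Proof of Theorem 1(II) and (III).** For (II), apply Theorem 4 with $\beta_p/\alpha$ in place of $\beta$. For (III), apply it with the given $\beta$. In both cases take $\epsilon=c_2/8$, where $c_2=\min\{1/16,c_1/8\}$ and $c_1$ is from (P4).

*Step 1: training reveals the sign of $\max h$.* Let $h$ be admissible, with $|h|\le n$ on $[-1,1]^n$. Take $\widehat{\mathbb P}=\delta_0$, $\Theta=[0,1]$, and

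$$f_\theta(z)=\eta\,(g_0+\theta\kappa\,h\circ\mathcal T)(z/r).$$

Each $\theta h$ is admissible. In (II), the smoothness constant of $f_\theta$ is therefore at most $\eta\beta_p/(\alpha r^2)\le L$. In (III), it is at most $\beta=L$. So Assumption 1(I)–(III) holds with $D=1$ and $L_f=\eta\kappa n$. Every $h$ used below has $\nabla h(0)=0$, which gives $G=0$. By Theorem 4,

$$\Big|F(\theta)-F(0)-\theta L_f\,\frac{\max h}{n}\Big|\le\frac{c_2L_f}{8}\qquad\text{for all }\theta\in[0,1].$$

If $\max h\ge c_2n$, every $\theta\ge1/2$ has optimality gap at least $c_2L_f/4$. If $\max h\le-c_2n$, the same holds for every $\theta\le1/2$. Put $\epsilon_0=c_2/12$. By Markov's inequality, an $\epsilon_0L_f$-optimal solution distinguishes these two cases with probability at least $2/3$.

*Step 2: the query bound.* For $s\in\{\pm1\}^n$, define the admissible functions

$$h_0(y)=-\frac n{16},\qquad h_s(y)=\frac n2\Big(\frac{s^{\mathrm T}y}{n}-\frac12\Big)_+^2-\frac n{16}.\tag{EC.7}$$

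Their maxima are $-n/16$ and $n/16$. The corresponding losses agree near $(\theta,z)$ unless $s^{\mathrm T}\mathcal T(z/r)\ge n/2$. For fixed $z$ and uniform $s$, Hoeffding's inequality bounds the probability of this event by $e^{-n/8}$.

Run the algorithm on $h_0$ and on $h_s$ with the same internal randomness. Let $N$ be its number of queries on $h_0$. The run on $h_0$ is independent of $s$, so the two runs differ with probability at most $e^{-n/8}\,\mathbb EN$. By Step 1, they must differ with probability at least $1/3$. Thus $\mathbb EN\ge e^{\lfloor d/m\rfloor/8}/3$, which proves (II).

*Step 3: NP-hardness.* Consider a 3-regular graph with $n$ vertices and edge set $E$. For an integer $0\le k\le3n/2$, put $d=mn$ and

$$h(y)=\frac13\Big(\sum_{\{i,j\}\in E}\frac{1-y_iy_j}{2}-k\Big).$$

This function is admissible, and $|h|\le n$ on the cube. It is multilinear, so $\max h=(\mathrm{maxcut}-k)/3$. The resulting loss is a constant-depth network of size $O(d)$ that can be written down in polynomial time.

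Run the training algorithm for every $k$, with repetition and majority vote. By Step 1, this estimates $\mathrm{maxcut}$ within $3c_2n+1$ with high probability. Since $\mathrm{maxcut}\ge3n/4$, the relative error is below $c_1$ for large $n$. By (P4), a polynomial-time training algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. $\square$

**Proof of Proposition 2.** Take $\widehat{\mathbb P}=\delta_0$, $\Theta=[0,1]$, and the normalized loss

$$g_\theta(x)=10\sum_ix_i+\theta\beta h(x).$$

Here $h$ is either $h_0$ or $h_{\mathbf 1}$ from (EC.7), with $n=d$ and $\mathbf 1=(1,\dots,1)$. Assumption 1(I)–(III) holds with $L_f=\eta\beta d$ and $D=1$.

For $h_0$, we have $F(\theta)-F(0)=-\theta L_f/16$.

For $h_{\mathbf 1}$, consider the worst-case distribution at $\theta=0$. Each coordinate has mean $\coth10-1/10>0.9$. Applying Jensen's inequality in (EC.5), and again to the convex function $h_{\mathbf 1}$, gives

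$$F(\theta)-F(0)\ge\theta L_f\big(0.4^2/2-1/16\big)\ge\theta L_f/60.$$

In both cases, every $\theta$ on the wrong side of $1/2$ has optimality gap at least $L_f/120$. An $(L_f/360)$-optimal solution therefore identifies $h$ with probability at least $2/3$.

The two losses agree near every $x$ with $\sum_ix_i<d/2$. A uniform draw from the cube violates this condition with probability at most $e^{-d/8}$. Coupling the two runs as in Step 2 above shows that at least $e^{d/8}/3$ draws are needed in expectation. $\square$
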